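# Linear Contextual Bandits with Random Covariates: The Minimax Regret up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits whose covariates are drawn independently from an arbitrary unknown distribution. The known upper and lower bounds on the minimax regret differ by logarithmic factors in the horizon $T$ and in the number of actions $K$. We close both gaps. If the actions share one coefficient vector in $\mathbb R^d$, the minimax expected regret is $\Theta(\sqrt{dT\min\{d,\log K\}})$ for $T\ge d^2$. If each action has its own coefficient vector, it is $\Theta(\sqrt{KdT\min\{d,\log K\}})$ for $T\ge Kd^2$. The upper bounds are attained in polynomial time and need no eigenvalue, density or margin condition. They rest on a version of the elliptical potential lemma that has no logarithm when the covariates are random. The lower bound for the second model shows that the factor $\sqrt{\log K}$, which is removable in the ordinary $K$-armed bandit, is necessary once there are $\log K$ covariates.

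## 1. Introduction

The linear contextual bandit is the basic model of learning to make individualized decisions. In each of $T$ rounds, a learner sees the covariates of an individual, chooses one of $K$ actions, and observes a noisy reward whose mean is linear in $d$ features. A news site chooses an article from a visitor's profile, and a clinic chooses a treatment from a patient's test results. In such applications the individuals come from a population, so it is natural to model their covariates as independent and identically distributed (i.i.d.). Their distribution is seldom known, and it may contain rare subgroups and nearly collinear features.

Two versions of the model are standard. In the *shared model*, each action has its own feature vector and one coefficient vector serves all of them (Auer 2002). In the *arm-specific model*, all actions see the same covariate vector and each has its own coefficients (Li et al. 2010).

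Without covariates, Audibert and Bubeck (2009) removed the last logarithm from the upper bound and showed that the minimax regret is $\Theta(\sqrt{KT})$. With random covariates, the corresponding question has remained open in both models. The logarithms cannot simply be dismissed as artifacts of the analysis. Li, Wang and Zhou (2019) proved that a factor $\sqrt{\log T}$ is unavoidable when the covariates form an arbitrary fixed sequence. For i.i.d. covariates, the best upper bounds still contain this factor, while the lower bounds do not. In the arm-specific model there is a second gap, a factor $\sqrt{\log K}$.

In this paper we determine the minimax regret of both models up to universal constants.

### 1.1. Main Contributions

Table 1 compares our results with the best earlier bounds known to us.

**Table 1.** Order of the minimax regret for i.i.d. covariates with an arbitrary unknown distribution.

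| Model | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Shared, $\log K\le d$ | $\sqrt{dT\log K}$ | $\sqrt{dT\log K\log T}\,\mathrm{poly}(\log\log KT)$ | $\Theta(\sqrt{dT\log K})$ |
| Shared, $\log K>d$ | $d\sqrt T$ | $d\sqrt{T\log T}$ | $\Theta(d\sqrt T)$ |
| Arm-specific | $\sqrt{KdT}$ | $\sqrt{KdT}\,\mathrm{polylog}(KT)$ | $\Theta(\sqrt{KdT\min\{d,\log K\}})$ |

First, we analyze the rule that always samples the most uncertain action. In dimension $D$, we show that $n$ samples leave an expected worst-action prediction variance of at most $12D/n$. The usual potential argument loses a logarithm here.

Second, we combine this design with elimination. The resulting procedure has regret $O(\sqrt{dT\log K})$ in the shared model and $O(\sqrt{KdT\log K})$ in the arm-specific model. Random covariates are therefore strictly easier than arbitrary fixed sequences.

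Third, we give an optimistic procedure with regret $O(d\sqrt T)$ in the shared model and $O(d\sqrt{KT})$ in the arm-specific model. It needs neither the horizon nor a confidence level.

Lastly, we prove a matching lower bound for the arm-specific model. It improves the earlier one by a factor $\sqrt{\min\{d,\log K\}}$, which is polynomial in $d$ when there are many arms.

### 1.2. Related Literature

Auer (2002) and Chu et al. (2011) obtained regret $\sqrt{dT}\,\mathrm{polylog}(KT)$ in the shared model. Their analyses keep each design independent of the noise in its own samples, as our first procedure does. Li, Wang and Zhou (2019) proved the upper bound in the first row of Table 1. They let the confidence level vary, an idea that goes back to Audibert and Bubeck (2009) and that we also use. For arbitrarily many actions, Abbasi-Yadkori et al. (2011) obtained $O(d\sqrt T\log T)$. When action sets may react to past rewards, the regret is polynomially larger than $\sqrt{dT\log K}$ (Jin 2026).

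For i.i.d. action sets, Hanna et al. (2023) obtained $O(d\sqrt{T\log T})$ by a reduction to bandits without covariates. Ruan et al. (2021) and Yu and Oh (2026) give procedures with few updates that are optimal up to logarithmic factors. For a single fixed action set, the rate $\sqrt{dT\log K}$ is due to Bubeck et al. (2012).

For the arm-specific model, Goldenshluger and Zeevi (2013) obtain logarithmic regret under margin and diversity conditions, which we do not impose. Neu and Olkhovskaya (2020) obtain $\sqrt{KdT}$ up to logarithms when the covariate distribution is known. The earlier lower bounds in Table 1 follow from standard product constructions; see Lattimore and Szepesvári (2020) and He et al. (2022).

Our proofs use several other known ideas.

- The greedy design is that of Wynn (1970). Zanette et al. (2021) apply it to random action sets, with a logarithmic loss.
- We bound the selection error at a fixed covariate through its prediction variance and then integrate over the covariate distribution. Shen et al. (2021) use this technique for offline selection.
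- A bonus proportional to the variance appears in log-determinant barrier methods (Foster et al. 2020) and in quasi-optimism (Lee and Oh 2025; see also arXiv:2612.09742).
- Discounted least squares is used by Russac et al. (2019) for nonstationary bandits.
- Inductions over stages that couple regret with coverage appear in Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

We formulate the problem in §2 and present the potential lemma in §3. The procedures are developed in §4 and the lower bounds in §5, and §6 concludes. All proofs are in the e-companion that follows the references.

## 2. Problem Formulation

In round $t$, the learner observes a nonempty set $\mathcal A_t\subset\mathbb R^D$ of at most $K$ actions, where $K\ge2$. It chooses $\phi_t\in\mathcal A_t$ and receives
$$Y_t=\theta^\top\phi_t+\eta_t .$$

**Assumption 1.** Each $\mathcal A_t$ has the same distribution $\mathcal D$ and is independent of everything that precedes it.

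Nothing else is assumed about $\mathcal D$, and the learner does not know it. To treat the two models together, we divide the $D=Bd$ coordinates into $B$ blocks of size $d$. A subscript $b$ denotes block $b$ of a vector or of a block-diagonal matrix.

**Assumption 2.** Every action $\phi$ has $\|\phi\|_2\le1$ and is supported on a single block $b(\phi)$. Every block satisfies $\|\theta_b\|_2\le1$. Given the past, $\mathcal A_t$ and $\phi_t$, the noise satisfies $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

The shared model is the case $B=1$. In the arm-specific model, $B=K$, and $\mathcal A_t$ consists of the vectors obtained by placing one covariate vector $X_t\in\mathbb R^d$ in each of the $K$ blocks.

Define the gap of an action and the expected regret by
$$\Delta(\mathcal A,\phi)=\max_{\phi'\in\mathcal A}\theta^\top\phi'-\theta^\top\phi,\qquad \Delta_t=\Delta(\mathcal A_t,\phi_t),\qquad R_T=\mathbb E\sum_{t=1}^T\Delta_t .$$
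The minimax regret $R_T^*$ of a model is the infimum over procedures of the supremum of $R_T$ over the instances of that model.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds in the shared model ($B=1$) and in the arm-specific model ($B=K$). For all $d\ge1$, $K\ge2$ and $T\ge Bd^2$,*
$$c\sqrt{BdT\min\{d,\log K\}}\;\le\;R_T^*\;\le\;C\sqrt{BdT\min\{d,\log K\}} .$$
*The upper bound holds for every $T\ge1$.*

Theorem 1 follows from Theorems 2, 3 and 4 below.

Throughout, $\|x\|_V^2=x^\top Vx$, logarithms are natural unless a base is shown, and ties are broken by a fixed measurable rule. The letters $c,C$ denote universal positive constants whose values may change. Inside an expectation, $\mathcal A$ denotes a fresh action set, independent of the whole interaction.

## 3. Greedy Design and the Potential Lemma

Consider the design
$$V_0=I,\qquad \phi_t\in\arg\max_{\phi\in\mathcal A_t}\|\phi\|_{V_{t-1}^{-1}},\qquad V_t=V_{t-1}+\phi_t\phi_t^\top .\tag{1}$$
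It does not use the rewards. We measure its quality by
$$g_n=\mathbb E\max_{\phi\in\mathcal A}\|\phi\|^2_{V_n^{-1}} .$$
The elliptical potential lemma compares $\det V_n$ with $\det V_0$ and yields $g_n=O\big((D/n)\log(1+n/D)\big)$. For random action sets the logarithm can be removed.

**Lemma 1 (Potential Lemma for Random Covariates).** *Let the action sets be i.i.d. subsets of the unit ball of $\mathbb R^D$. Under (1), $g_n\le 6D/n$ when $n$ is a power of two, and $g_n\le12D/n$ for every $n\ge1$.*

The proof, in §EC.1, compares $V_{2n}$ with $V_n$. The actions in rounds $n+1,\dots,2n$ come from the same distribution on which $V_n$ is evaluated, so $g_n$ limits how much they can enlarge the determinant. That enlargement in turn bounds $g_{2n}$. For $a_n=ng_n/D$, this gives
$$a_{2n}\le2\log_2(1+a_n),$$
and the sequence stays bounded.

**Remark 1.** The order $D/n$ cannot be improved. If every action set is the standard basis, then $g_n=1/(1+\lfloor n/D\rfloor)$.

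## 4. Multistage Procedures

Both procedures work in stages $m=0,1,2,\dots$. Stage $m$ consists of the $n_m=2^m$ rounds $2^m\le t<2^{m+1}$.

### 4.1. Greedy Design with Elimination

The first procedure learns a screening rule that maps any action set $\mathcal A$ to a subset $\mathcal A^{(m)}$ of surviving actions.

**Procedure GE**

**Setup:** Let $\alpha_m=1+2\sqrt{\log(KT/n_m)}$, and let $\mathcal A^{(0)}=\mathcal A$ for every $\mathcal A$.

**Sampling in stage $m$:** Reset the design matrix to $I$ and apply (1) to the sets $\mathcal A_t^{(m)}$.

**Estimation:** Let $V^{(m)}$ be the design matrix at the end of the stage. Set
$$\hat\theta^{(m)}=(V^{(m)})^{-1}\sum_{t\text{ in stage }m}Y_t\phi_t,\qquad W_m(\mathcal A)=\max_{\phi\in\mathcal A^{(m)}}\|\phi\|_{(V^{(m)})^{-1}} .$$

**Screening:** Define
$$\mathcal A^{(m+1)}=\Big\{\phi\in\mathcal A^{(m)}:\ \phi^\top\hat\theta^{(m)}\ge\max_{\phi'\in\mathcal A^{(m)}}\phi'^\top\hat\theta^{(m)}-2\alpha_mW_m(\mathcal A)\Big\}.$$

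**Theorem 2.** *Under Assumptions 1 and 2, Procedure GE satisfies $R_T\le C\sqrt{BdT\log K}$.*

The proof is in §EC.2. It takes no union bound over rounds. The best action may be discarded for some action sets, and we bound the average loss that this causes.

### 4.2. Handling Many Actions

When $\log K$ exceeds $d$, the screening threshold is too expensive. It has to protect against the most overestimated of $K$ arms, since that arm could eliminate all the others. An optimistic procedure instead samples an overestimated arm until the error is corrected.

The standard analysis of optimism, however, pays the logarithm of a determinant twice: in the confidence radius and in the sum of the widths. We make two changes. We discount old data, so that the radius depends mainly on the recent growth of the determinant. We also add a bonus proportional to the variance, which makes a recursion like that of Lemma 1 available.

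**Procedure DO (discounted optimism)**

**Setup:** Let $V=I$, $z=0$, and $r_b=0$ for every block $b$. Let $\gamma_m=\sqrt{n_m/B}$.

**Discounting at the start of stage $m$:** Replace $V$ by $(V+3I)/4$, $z$ by $z/4$, and each $r_b$ by $r_b/2$. Then store $V^\circ=V$.

**Sampling in stage $m$:** In each round, let
$$\hat\theta=V^{-1}z,\qquad L_b=\log\frac{\det V_b}{\det V_b^\circ},\qquad\beta_b=r_b+\sqrt{L_b}.$$
Choose $\phi_t\in\mathcal A_t$ to maximize the index
$$\hat\theta^\top\phi+\beta_{b(\phi)}\|\phi\|_{V^{-1}}+\gamma_m\|\phi\|_{V^{-1}}^2 .\tag{2}$$
Add $\phi_t\phi_t^\top$ to $V$ and $Y_t\phi_t$ to $z$.

**End of stage $m$:** Recompute each $L_b$ and replace $r_b$ by $r_b+\sqrt{L_b}$.

**Theorem 3.** *Under Assumptions 1 and 2, Procedure DO satisfies $R_T\le Cd\sqrt{BT}$ for every $T\ge1$.*

The proof is in §EC.3. It does not use the number of actions, so it also covers infinite compact action sets.

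### 4.3. Comparison between Procedure GE and Procedure DO

Procedure GE has the better guarantee when $\log K\le d$, and Procedure DO has the better one otherwise. With rank-one updates, their amortized costs per round are $O(Kd^2\log T)$ and $O(Kd^2)$ operations, apart from one inversion of each block per stage. Procedure GE uses the horizon. Restarting it on doubling horizons removes this requirement at the cost of a constant factor.

## 5. Least Favorable Instances

**Theorem 4.** *In both models, $R_T^*\ge c\sqrt{BdT\min\{d,\log K\}}$ whenever $T\ge Bd^2$. This holds with standard normal noise, even if $\mathcal D$ is known.*

The shared case is standard and is included for completeness. The arm-specific case needs a different construction.

We work in dimension $p\approx\min\{d,\log K\}$ and let the covariate be uniform on a set of $e^{\Theta(p)}$ well-separated unit vectors. A few arms are *good*, meaning that their coefficient vectors point at one of these covariates. The other arms are *decoys*, which are aligned with none of them. Nonzero coefficient vectors have length $\varepsilon$.

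We arrange that good arms and decoys have almost the same probability of falling in any set defined by a quadratic inequality. The following lemma then shows that order $p^2/\varepsilon^2$ samples of an arm are needed to tell which kind it is. Call a set $\{u:q(u)>0\}$ a *quadric region* if $q$ is a polynomial of degree at most two.

**Lemma 2.** *Let $\nu_0,\nu_1$ be distributions on the unit ball of $\mathbb R^p$ such that $|\nu_0(Q)-\nu_1(Q)|\le\kappa$ for every quadric region $Q$. Draw $u$ from $\nu_0$ or from $\nu_1$. A learner with an independent random seed adaptively chooses $x_1,\dots,x_n$ in the unit ball and observes $y_i=\varepsilon x_i^\top u+\eta_i$, where $\varepsilon>0$ and the $\eta_i$ are independent standard normal variables. Then the two joint laws of the seed and the observations are within total variation distance $\kappa e^{\varepsilon\sqrt n}$.*

Lemma 2 is proved in §EC.4 and Theorem 4 in §EC.5.

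**Remark 2.** That a random code can imitate the distribution it was drawn from is the soft-covering phenomenon of Wyner (1975). Here the learner knows the code and uses it to choose its measurements. Lemma 2 handles this because its bound holds for all adaptive designs.

## 6. Conclusions

With i.i.d. covariates, the minimax regret of linear contextual bandits grows exactly as $\sqrt T$, and knowing the covariate distribution improves it by at most a constant factor. In both standard models, the price beyond the square root of the number of parameters is $\sqrt{\min\{d,\log K\}}$.

Our results concern expected regret under the usual unit-norm normalization. We have not optimized the constants, and those in Theorems 3 and 4 are far from sharp. The lower bound does not cover $T<Bd^2$, where the norm constraint can reduce the effective dimension. We also do not address the iterated logarithms that remain in the bounds of Li, Wang and Zhou (2019) for arbitrary fixed sequences.

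---

# E-Companion: Technical Proofs

We use two elementary facts. Let $U_0\succeq I$ be a $k\times k$ matrix, let $\|x_i\|_2\le1$, and let $U_i=U_{i-1}+x_ix_i^\top$. Then
$$\sum_{i=1}^n\|x_i\|^2_{U_{i-1}^{-1}}\le\log_2\frac{\det U_n}{\det U_0},\tag{3}$$
$$\frac{\det U_n}{\det U_0}\le\Big(1+\frac1k\sum_{i=1}^n\|x_i\|^2_{U_0^{-1}}\Big)^k .\tag{4}$$
For (3), use $\det U_i/\det U_{i-1}=1+\|x_i\|^2_{U_{i-1}^{-1}}$ and $s\le\log_2(1+s)$ on $[0,1]$. For (4), apply the arithmetic–geometric mean inequality to the eigenvalues of $U_0^{-1/2}U_nU_0^{-1/2}$.

## EC.1. Proof of Lemma 1

The sequence $g_t$ is nonincreasing because $V_t$ is nondecreasing. Since $\mathcal A_t$ is independent of $V_{t-1}$, the greedy choice gives $\mathbb E\|\phi_t\|^2_{V_{t-1}^{-1}}=g_{t-1}$. For $t>n$, the set $\mathcal A_t$ is also independent of $V_n$, so
$$\mathbb E\|\phi_t\|^2_{V_n^{-1}}\le\mathbb E\max_{\phi\in\mathcal A_t}\|\phi\|^2_{V_n^{-1}}=g_n .$$
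By (3), (4) and Jensen's inequality,
$$ng_{2n}\le\sum_{t=n+1}^{2n}g_{t-1}\le\mathbb E\log_2\frac{\det V_{2n}}{\det V_n}\le D\log_2\Big(1+\frac{ng_n}{D}\Big).$$
Thus $a_n=ng_n/D$ satisfies $a_{2n}\le2\log_2(1+a_n)$. Since $a_1\le1$ and $2\log_27<6$, induction gives $a_n\le6$ for all powers of two. Monotonicity of $g_n$ gives the bound for general $n$. ∎

## EC.2. Proof of Theorem 2

Fix a stage $m$ with $n_{m+1}\le T$. Given the history before the stage, the screened sets $\mathcal A_t^{(m)}$ are i.i.d. Lemma 1 and Jensen's inequality give
$$\mathbb E\,W_m(\mathcal A)\le\sqrt{6D/n_m}.\tag{5}$$
Suppressing the argument $\mathcal A$, define
$$E_m=\max_{\phi\in\mathcal A^{(m)}}|\phi^\top(\hat\theta^{(m)}-\theta)|,\qquad O_m=E_m\mathbf 1\{E_m>\alpha_mW_m\}.$$

**Estimation error.** Condition on the history before stage $m$, on all action sets of stage $m$, and on $\mathcal A$. This fixes the actions of the stage, the matrix $V=V^{(m)}$, the set $\mathcal A^{(m)}$ and the width $W_m$. By Assumption 1, conditioning on later action sets does not change the law of earlier noise. The noise of the stage therefore remains a conditionally 1-sub-Gaussian martingale difference sequence.

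For $\phi\in\mathcal A^{(m)}$,
$$\phi^\top(\hat\theta^{(m)}-\theta)=-\phi^\top V^{-1}\theta+\sum_{t\text{ in stage }m}(\phi^\top V^{-1}\phi_t)\eta_t .$$
The matrix $V$ is block diagonal and $V\succeq I$. Hence the first term has absolute value at most $\|\phi\|_{V^{-1}}\|\theta_{b(\phi)}\|_2\le W_m$. The squared coefficients in the second term sum to at most $\|\phi\|^2_{V^{-1}}\le W_m^2$.

The absolute error at $\phi$ is thus at most $W_m(1+|G_\phi|)$, where $G_\phi$ is conditionally 1-sub-Gaussian. By the Cauchy–Schwarz inequality, under the same conditioning,
$$\mathbb E\big[(1+|G_\phi|)\mathbf 1\{1+|G_\phi|>\alpha_m\}\big]\le2\sqrt2\,e^{-(\alpha_m-1)^2/4}\le\frac{3n_m}{KT}.$$
Summing over at most $K$ actions and removing the conditioning gives
$$\mathbb E\,O_m\le\frac{3n_m}{T}\,\mathbb E\,W_m .\tag{6}$$

**Loss from screening.** Let $v_m=\max_{\phi\in\mathcal A^{(m)}}\theta^\top\phi$. If $E_m\le\alpha_mW_m$, an action attaining $v_m$ survives. In every case the empirically best action survives, and its mean is at least $v_m-2E_m$. Hence $v_m-v_{m+1}\le2O_m$.

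Every $\phi\in\mathcal A^{(m+1)}$ also satisfies
$$v_m-\theta^\top\phi\le2\alpha_mW_m+2E_m\le4\alpha_mW_m+2O_m .$$
Adding these bounds, we obtain
$$\Delta(\mathcal A,\phi)\le4\alpha_mW_m+2\sum_{j\le m}O_j\qquad\text{for all }\phi\in\mathcal A^{(m+1)}.$$

**Summation.** Each action set in stage $m+1$ is independent of the earlier stages, so it can play the role of $\mathcal A$. That stage has at most $2n_m$ rounds, and each $O_j$ is counted in at most $T$ rounds. The first round costs at most 2. By (5) and (6),
$$R_T\le2+\sum_{m:\,n_{m+1}\le T}(8\alpha_m+6)\sqrt{6Dn_m}.$$
Now $\alpha_m\le1+2\sqrt{\log K}+2\sqrt{\log(T/n_m)}$. Because the $n_m$ double,
$$\sum_{m:\,n_m\le T}\sqrt{n_m}\,\Big(1+\sqrt{\log(T/n_m)}\Big)\le C\sqrt T .$$
Since $K\ge2$, it follows that $R_T\le C\sqrt{DT\log K}$. ∎

## EC.3. Proof of Theorem 3

We use the following result.

**Lemma 3 (Abbasi-Yadkori et al. 2011, Theorem 1).** *Let $x_i$ be predictable vectors, let $\eta_i$ be conditionally 1-sub-Gaussian, and let $U_0$ be a fixed positive definite matrix. Put $U_n=U_0+\sum_{i\le n}x_ix_i^\top$. With probability at least $1-\delta$, for all $n$,*
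$$\Big\|\sum_{i\le n}\eta_ix_i\Big\|^2_{U_n^{-1}}\le\log\frac{\det U_n}{\det U_0}+2\log\frac1\delta .$$

Gaps are nonnegative, so we may let the procedure finish the stage $\bar m$ that contains round $T$. A subscript $t$ marks the value of a quantity used in round $t$, which is determined before $\mathcal A_t$ is drawn. A superscript $(m)$ marks its value after the last sample of stage $m$. At all times $V$ is block diagonal and $V\succeq I$. Write $w_t(\phi)=\|\phi\|_{V_t^{-1}}$.

### Step 1: Estimation error

Let $Z_b$ be block $b$ of the sum of $\eta_t\phi_t$ over the completed rounds of the current stage. Let $\xi_b$ be the running maximum, within the stage, of
$$\big(\|Z_b\|_{V_b^{-1}}-\sqrt{L_b}\big)_+ .$$
Apply Lemma 3 conditionally on the start of the stage, with $U_0=V_b^\circ$. It gives $\mathbb P(\xi_b^{(m)}>x)\le e^{-x^2/2}$, and hence $\mathbb E(\xi_b^{(m)})^4\le8$.

During stage $m$, the radius of the procedure is
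$$\beta_b=\sqrt{L_b}+\sum_{j<m}2^{j-m}\sqrt{L_b^{(j)}} .\tag{7}$$
Define similarly
$$e_b=1+\xi_b+\sum_{j<m}2^{j-m}\xi_b^{(j)} .$$
Both quantities are nondecreasing within a stage. Since $1+2\cdot8^{1/4}<5$, Minkowski's inequality gives, for every fixed $b$,
$$\mathbb E\big(e_b^{(m)}\big)^4\le5^4 .\tag{8}$$

Let $S=z-(V-I)\theta$. This vector increases by $\eta_t\phi_t$ in round $t$. Discounting replaces $S$ by $S/4$ and $V$ by a matrix that dominates $V/4$, so it multiplies $\|S_b\|_{V_b^{-1}}$ by at most $1/2$. Within a stage, $V$ only grows. By the triangle inequality and induction over stages,
$$\|S_b\|_{V_b^{-1}}\le\beta_b+e_b-1 .$$
Since $\hat\theta-\theta=V^{-1}(S-\theta)$ and $\|\theta_b\|_{V_b^{-1}}\le1$, every action $\phi$ in block $b$ satisfies
$$|\phi^\top(\hat\theta_t-\theta)|\le(\beta_{t,b}+e_{t,b})\,w_t(\phi).\tag{9}$$

### Step 2: Regret and coverage are bounded by determinant growth

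Fix a round $t$ in stage $m$. Write $\gamma=\gamma_m$ and $b_t=b(\phi_t)$, and let
$$Q_t=(2\beta_{t,b_t}+e_{t,b_t})\,w_t(\phi_t)+\gamma\,w_t(\phi_t)^2 .$$
By (9), the index of $\phi_t$ is at most $\theta^\top\phi_t+Q_t$. By (9) and the inequality $ew\le\gamma w^2/2+e^2/(2\gamma)$, the index of any $\phi\in\mathcal A_t$ is at least
$$\theta^\top\phi+\frac\gamma2w_t(\phi)^2-\frac{e_{t,b(\phi)}^2}{2\gamma}.$$
Since $\phi_t$ maximizes the index, every $\phi\in\mathcal A_t$ satisfies
$$\Delta_t+\Big[\frac\gamma2w_t(\phi)^2-\Delta(\mathcal A_t,\phi)-\frac{e_{t,b(\phi)}^2}{2\gamma}\Big]\le Q_t .\tag{10}$$

Define
$$H_t(\mathcal A)=\max_{\phi\in\mathcal A}\Big[\frac\gamma2w_t(\phi)^2-\Delta(\mathcal A,\phi)-\frac{e_{t,b(\phi)}^2}{2\gamma}\Big]_+ .$$
Let $b^*(\mathcal A)$ be the block of an optimal action of $\mathcal A$, chosen as a function of $\mathcal A$ alone. If $H_t(\mathcal A_t)>0$, apply (10) to the action that attains it. Otherwise apply (10) to the optimal action. In both cases,
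$$\Delta_t+H_t(\mathcal A_t)\le Q_t+\frac{e^2_{t,b^*(\mathcal A_t)}}{2\gamma}.\tag{11}$$

The set $\mathcal A_t$ is independent of $(e_{t,b})_b$. By (8), the last term in (11) therefore has expectation at most $13/\gamma$. No maximum over blocks is needed.

Within a stage, $H_t(\mathcal A)$ is nonincreasing, because the widths decrease and the $e_b$ increase. Let $H^{(m)}$ be its value at the end of the stage, and put $h_m=\mathbb EH^{(m)}(\mathcal A)$. Then $\mathbb EH_t(\mathcal A_t)=\mathbb EH_t(\mathcal A)\ge h_m$.

Let $R^{(m)}$ be the expected regret in stage $m$, and set
$$s_m=d\sqrt{Bn_m}=D\gamma_m,\qquad y_m=\frac{R^{(m)}+n_mh_m}{s_m},$$
$$\Lambda_m=\frac1{Bd^2}\,\mathbb E\sum_b\big(L_b^{(m)}\big)^2,\qquad\Lambda=\max\{1,\Lambda_0,\dots,\Lambda_{\bar m}\}.$$
The number $\Lambda$ is finite because $L_b^{(m)}\le n_m\log2$. Summing (11) over the stage and using $n_m/\gamma_m\le s_m$ gives
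$$s_my_m\le\mathbb E\sum_{t\text{ in stage }m}Q_t+13s_m .\tag{12}$$

By (3), the rounds of the stage that use block $b$ satisfy $\sum w_t(\phi_t)^2\le2L_b^{(m)}$. The quadratic terms of $Q_t$ thus contribute at most
$$2\gamma_m\,\mathbb E\sum_bL_b^{(m)}\le2\gamma_mBd\sqrt{\Lambda_m}\le2s_m\sqrt\Lambda .$$

For the linear terms, put $P_b=2\beta_b^{(m)}+e_b^{(m)}$. By (7), (8) and Minkowski's inequality,
$$\Big(\frac1B\,\mathbb E\sum_bP_b^4\Big)^{1/4}\le4\sqrt d\,\Lambda^{1/4}+5\le9\sqrt d\,\Lambda^{1/4}.$$
The Cauchy–Schwarz inequality then gives $\mathbb E\sum_bP_b^2L_b^{(m)}\le81Bd^2\Lambda$. Applying it again, over the rounds of the stage, shows that the linear terms contribute at most
$$\Big(2n_m\,\mathbb E\sum_bP_b^2L_b^{(m)}\Big)^{1/2}\le13s_m\sqrt\Lambda .$$
Substituting in (12), we obtain
$$y_m\le28\sqrt\Lambda\qquad\text{for all }m\le\bar m.\tag{13}$$

### Step 3: Determinant growth is bounded by regret and coverage

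Let $m<\bar m$, and let $t$ be a round of stage $m+1$. The starting matrix of that stage satisfies $V^\circ\succeq V^{(m)}/4$. By the definition of $H^{(m)}$,
$$\|\phi_t\|^2_{(V^\circ)^{-1}}\le4\|\phi_t\|^2_{(V^{(m)})^{-1}}\le\frac8{\gamma_m}\big(H^{(m)}(\mathcal A_t)+\Delta_t\big)+\frac{4(e_{b_t}^{(m)})^2}{\gamma_m^2}.$$
Let $N_b$ be the number of rounds of stage $m+1$ that use block $b$. Let $F_b$ be the sum of $H^{(m)}(\mathcal A_t)+\Delta_t$ over those rounds. By (4),
$$L_b^{(m+1)}\le d\log\Big(1+\frac{8F_b}{d\gamma_m}+\frac{4N_b}{\gamma_m^2}\big(e_b^{(m)}\big)^2\Big).$$

For nonnegative $u,v,w$, we have $1+u+vw\le(1+u)(1+v)(1+w)$ and $\log(1+u)\le\sqrt u$. Together these give $\log^2(1+u+vw)\le3(u+v+w)$. This separates $N_b$ from $e_b^{(m)}$, which may be dependent:
$$\big(L_b^{(m+1)}\big)^2\le3d^2\Big(\frac{8F_b}{d\gamma_m}+\frac{4N_b}{\gamma_m^2}+\big(e_b^{(m)}\big)^2\Big).\tag{14}$$

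We have $\sum_bN_b=2n_m=2B\gamma_m^2$. The action sets of stage $m+1$ are independent of the function $H^{(m)}$, so
$$\mathbb E\sum_bF_b=2n_mh_m+R^{(m+1)}\le s_m\big(2y_m+\sqrt2\,y_{m+1}\big).$$
Sum (14) over $b$, take expectations, and use (8) and (13):
$$\Lambda_{m+1}\le24\big(2y_m+\sqrt2\,y_{m+1}\big)+24+75\le2400\sqrt\Lambda .$$

### Step 4: Conclusion

Stage 0 has a single round, so $\Lambda_0\le1$. Step 3 therefore gives $\Lambda\le2400\sqrt\Lambda$, that is, $\sqrt\Lambda\le2400$. By (13), $R^{(m)}\le Cd\sqrt{Bn_m}$ for every $m\le\bar m$. Since $n_{\bar m}\le T$, summing over stages gives $R_T\le Cd\sqrt{BT}$. ∎

## EC.4. Proof of Lemma 2

Fix the seed. Then $x_i$ is a function of $y_1,\dots,y_{i-1}$, and the density of $y\in\mathbb R^n$ given $u$ is
$$\ell_y(u)=(2\pi)^{-n/2}\exp\Big(-\frac12\sum_i(y_i-\varepsilon x_i^\top u)^2\Big).$$
For $s>0$, the set $\{u:\ell_y(u)>s\}$ is a quadric region. Integrating over $s$ gives
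$$\Big|\int\ell_y\,d\nu_0-\int\ell_y\,d\nu_1\Big|\le\kappa\max_{\|u\|_2\le1}\ell_y(u).\tag{15}$$

We bound this maximum by a Gaussian mixture, as in the analysis of Bayesian online regression (Kakade and Ng 2004). Let $\Gamma=\mathcal N(0,I/\lambda)$. Completing the square gives
$$\int\ell_y\,d\Gamma=\det\Big(I+\frac{\varepsilon^2}\lambda\sum_ix_ix_i^\top\Big)^{-1/2}\max_{u\in\mathbb R^p}\ell_y(u)e^{-\lambda\|u\|_2^2/2}.$$
The determinant is at most $e^{n\varepsilon^2/\lambda}$. With $\lambda=\varepsilon\sqrt n$,
$$\max_{\|u\|_2\le1}\ell_y(u)\le e^{\lambda/2+n\varepsilon^2/(2\lambda)}\int\ell_y\,d\Gamma=e^{\varepsilon\sqrt n}\int\ell_y\,d\Gamma .$$
The last integral is a probability density in $y$. Substitute this bound in (15), integrate over $y$, and average over the seed. ∎

## EC.5. Proof of Theorem 4

Fix one of the two models, a dimension $p$, and a horizon $T_0\ge B$. A *base problem* consists of a known distribution of action sets, standard normal noise, and a prior on $\theta$, such that

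1. $\|\theta_b\|_2\le\frac p2\sqrt{B/T_0}$ for every block, almost surely; and
2. every procedure has Bayes regret at least $c\,p\sqrt{BT_0}$ over $T_0$ rounds.

We construct base problems and then combine independent copies of them.

### EC.5.1. Two standard base problems

Both constructions are classical; see Lattimore and Szepesvári (2020, Chapters 15 and 24).

**Shared model, $2^p\le K$.** Let the action set be $\{\pm p^{-1/2}\}^p$, and let $\theta$ be uniform on $\{\pm\frac12\sqrt{p/T_0}\}^p$. Flipping one sign of $\theta$ changes every mean by $T_0^{-1/2}$. The corresponding laws of the history have Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$.

In each round, each coordinate of the chosen action therefore has the wrong sign with probability at least $1/4$. A wrong sign costs $T_0^{-1/2}$, so the Bayes regret is at least $p\sqrt{T_0}/4$.

**Arm-specific model, $p=1$.** Let the covariate always be 1. Give one uniformly chosen arm the mean $\varepsilon=\frac14\sqrt{K/T_0}$, and give the others mean zero. Compare with the instance in which all means are zero. By Pinsker's and Jensen's inequalities, the best arm is pulled on average at most
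$$\frac{T_0}K+\frac{\varepsilon T_0}2\sqrt{\frac{T_0}K}\le\frac58T_0$$
times. The Bayes regret is at least $\frac3{32}\sqrt{KT_0}$.

### EC.5.2. A base problem with many covariates

We now construct a base problem for the arm-specific model whenever $p_0\le p\le\log K$, where $p_0$ is a sufficiently large universal integer.

**The covariates.** Let $\sigma$ be the uniform distribution on $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, every unit vector $x$ satisfies
$$\sigma\{u:x^\top u>1/2\}\le e^{-p/8}.\tag{16}$$
Draw $M=\lfloor e^{p/20}\rfloor$ independent points from $\sigma$, and let $\nu_1$ be their empirical distribution. By (16), the probability that some pair has inner product above $1/2$ is at most $M^2e^{-p/8}/2<1/2$.

We use two standard facts. The positivity sets of a $v$-dimensional vector space of functions have VC dimension at most $v$ (Dudley 1978). For a class of VC dimension $v$, the expected largest difference between empirical and true probabilities, based on $M$ independent points, is at most $C\sqrt{v/M}$ (Vershynin 2018, Theorem 8.3.23).

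For quadric regions, $v\le(p+1)(p+2)/2$. By Markov's inequality, with probability at least $1/2$,
$$\sup_Q|\nu_1(Q)-\sigma(Q)|\le Cp/\sqrt M .\tag{17}$$
We can therefore fix a set $\mathcal X$ of $M$ points that satisfies (17) and whose pairwise inner products are at most $1/2$. Let the covariate $X_t$ be uniform on $\mathcal X$.

**The prior.** Define $\nu_0$ as follows. Draw $u$ from $\sigma$, and replace it by zero if $x^\top u>1/2$ for some $x\in\mathcal X$. By (16), the replacement has probability at most $Me^{-p/8}$. For large $p_0$,
$$\sup_Q|\nu_0(Q)-\nu_1(Q)|\le Cp/\sqrt M+Me^{-p/8}\le e^{-p/50}.\tag{18}$$
Put
$$n=\lceil20T_0/K\rceil,\qquad\varepsilon=\frac p{100\sqrt n}.$$
Each arm $a$ is independently *good* with probability $M/K$ and a *decoy* otherwise. Draw $u_a$ from $\nu_1$ for a good arm and from $\nu_0$ for a decoy, and set $\theta_a=\varepsilon u_a$.

Property 1 holds because $n\ge20T_0/K$. Since $T_0\ge K$, we also have $n\le21T_0/K$. For large $p_0$, we have $M\le K^{1/20}\le K/210$, and therefore
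$$Mn\le T_0/10 .\tag{19}$$

**Good arms are seldom pulled $n$ times.** Let $\mathcal E_a$ be the event that arm $a$ is pulled at least $n$ times. Regard the covariates, the learner's randomness, and the parameters and noise of all other arms as a seed. This seed is independent of the type and the parameter of arm $a$.

Run the learner until arm $a$ has been pulled $n$ times or the horizon ends. In the latter case, add zero queries until there are $n$. This is an experiment of the form in Lemma 2, and its seed and observations determine $\mathcal E_a$. By (18), for large $p_0$,
$$\mathbb P(\mathcal E_a\mid a\text{ good})-\mathbb P(\mathcal E_a\mid a\text{ decoy})\le e^{-p/50}e^{p/100}\le\frac1{10}.$$

At most $T_0/n\le K/20$ of the events $\mathcal E_a$ can occur, and each arm is a decoy with probability at least $1/2$. Hence $\sum_a\mathbb P(\mathcal E_a\mid a\text{ decoy})\le K/10$, and
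$$\sum_a\mathbb P(\mathcal E_a\mid a\text{ good})\le K/5 .\tag{20}$$

**The regret.** Call round $t$ a *hit* if the learner pulls a good arm $a$ with $u_a=X_t$. The expected number of good arms is $M$. Hits that occur among the first $n$ pulls of an arm thus number at most $Mn$ in expectation.

A later hit by arm $a$ in round $t$ requires that $a$ is good, that it has already been pulled $n$ times, and that $X_t=u_a$. The covariate $X_t$ is independent of the parameters and the past. This event therefore has probability at most
$$\frac MK\cdot\mathbb P(\mathcal E_a\mid a\text{ good})\cdot\frac1M .$$
By (19) and (20), the expected total number of hits is at most $T_0/10+T_0/5=0.3\,T_0$.

In each round, a good arm with $u_a=X_t$ exists with probability $1-(1-1/K)^K\ge0.63$. Such an arm has mean $\varepsilon$, and all remaining arms have mean at most $\varepsilon/2$. The Bayes regret is therefore at least
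$$\frac\varepsilon2(0.63-0.3)\,T_0\ge c\,p\sqrt{KT_0},$$
which is Property 2.

### EC.5.3. Combining independent copies

In the shared model, take $p=\min\{d,\lfloor\log_2K\rfloor\}$. In the arm-specific model, take $p=\lfloor\min\{d,\log K\}\rfloor$ if this is at least $p_0$, and take $p=1$ otherwise. In every case a base problem exists, $p\le d$, and $p\ge c\min\{d,\log K\}$.

Let $J=\lfloor d/p\rfloor$ and $T_0=\lfloor T/J\rfloor$. Since $T\ge Bd^2$, we have $T_0\ge B$ and $T_0\ge T/(2J)$. Choose $J$ disjoint groups of $p$ coordinates in $\mathbb R^d$, and place an independent copy of the base problem on each group. Set the remaining coordinates to zero. In each round, select a group uniformly at random and present an action set from its copy.

The action sets are i.i.d. and have the form that the model requires. Moreover,
$$\|\theta_b\|_2^2\le\frac{Jp^2B}{4T_0}\le\frac{J^2p^2B}{2T}\le\frac{d^2B}{2T}\le1,$$
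so Assumption 2 holds.

Each group is selected at least $T_0$ times with probability at least $1/2$, because a binomial median is at least the integer part of the mean. Fix a group, and condition on a sequence of selections in which it appears at least $T_0$ times. The parameters, covariates and noise of the other groups are independent of that group and can be treated as the learner's randomness.

The first $T_0$ visits to the group then form a run of a procedure for its base problem, and they incur Bayes regret at least $c\,p\sqrt{BT_0}$. Summing over the groups and using $J\ge d/(2p)$, the total Bayes regret is at least
$$\frac J2\,c\,p\sqrt{BT_0}\ \ge\ \frac c4\sqrt{BdTp}.$$
Since $p\ge c\min\{d,\log K\}$ and the minimax regret is at least the Bayes regret, the theorem follows. ∎
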